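\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\To}{\Rightarrow}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\phii}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{Negligible Failure: Which Standards of Consistency Are Always Achievable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

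\begin{document}

\maketitle

\begin{abstract}
\noindent A test that cannot be consistent everywhere may still be consistent outside a negligible set of states. By Doob's theorem, this is achievable in every identifiable IID testing problem if ``negligible'' means null for a prior. I ask which other meanings would do, among all $\sigma$-ideals of Borel sets on a standard Borel state space. The main result is a converse: rules obeying the likelihood principle can be almost everywhere consistent in every such problem with a countable sample space if and only if the negligible sets are the null sets of a prior. No regularity is assumed of the ideal or of the rules. Without the likelihood principle, and under a mild definability condition on the ideal, the standards that are always achievable are exactly those given by continuous submeasures. Problems of testing conditional independence already force this. The same ideals describe the failures of all measurable ways of assigning tests to problems. By Talagrand's solution of Maharam's problem, some of them come from no prior.
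\end{abstract}

\section{Introduction}

If we settle for convergence to the truth in almost all states of the world, what may we mean by ``almost''? Lin (2026), following Lin and Zhang (2020), recommends that we leave a hard inference problem as it is and look for the best standard that can be met in it. He reads ``almost all'' topologically, and shows that the resulting standards can be met in some testing problems but not in others. He also asks which standard should serve as the {\em minimum qualification} for inference procedures, and calls for mathematical results to inform that debate.

A qualification that is imposed in advance on all problems had better be achievable in all problems. One family of such standards has been known since Doob (1949). Fix a prior over the states. Then, whatever the experiment, the posterior settles every identifiable question outside a set of prior probability zero. The familiar complaint is that this set can be topologically enormous (Freedman 1965, Belot 2013). And there are many other kinds of set that one might prefer to neglect: meager sets, shy sets (Hunt, Sauer \& Yorke 1992), sets that are null for a whole class of priors, and so on. Does any of these support a guarantee like Doob's?

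I consider all such proposals at once. A {\em standard} will be any specification of negligible sets of states that is closed under subsets and countable unions. It is held fixed while the experiment varies.

The posterior has two relevant features: it is almost everywhere consistent in every experiment, and it depends on the experiment only through the observed likelihood function, as the likelihood principle requires (Birnbaum 1962). The main result says that these two features force the standard to be Bayesian. If rules that depend only on the likelihood function and the sample size meet a standard in every identifiable problem with a countable sample space, then its negligible sets are exactly the null sets of a countably additive prior (Theorem 1, in Section 3). The premises mention no degrees of belief, no losses, and no form of additivity.

What if the likelihood principle is given up? Then, for standards that are definable in a weak sense, almost the same conclusion holds. The negligible sets must be the null sets of a {\em continuous submeasure}, which is like a prior except that it need only be subadditive; and every such standard is always achievable (Theorem 2, in Section 4). Section 5 draws consequences. On an uncountable state space, there is no highest standard that is always achievable, and some that are always achievable are beyond the reach of likelihood rules. Section 6 replaces the definability of the standard by the measurability of the way tests are chosen (Theorem 3).

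These results complement the criteria for consistent testability in a {\em given} problem due to Dembo and Peres (1994), Genin and Kelly (2017), Boeken, Skapinakis, Genin and Mooij (2026), and Lin (2026). Consistency outside the null sets of a given measure has been studied by Breiman, Le Cam and Schwartz (1964), Cover (1973), and Kleijn (2021). In that work the measure is an input; here it is the conclusion. Robins and Ritov (1997) and Ritov, Bickel, Gamst and Kleijn (2014) exhibit conflicts between the likelihood principle and frequentist performance in particular models. The tools come from work on von Neumann's problem of characterizing measure algebras (Maharam 1947, Farah \& Zapletal 2004, Balcar \& Jech 2006, Jech 2008). I use two deep theorems from that literature, those of Kalton and Roberts (1983) and Talagrand (2008), and note further debts where they arise.

\section{Definitions}

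Fix a nonempty standard Borel space $\Theta$ of {\em states}. Subsets of $\Theta$ and functions on $\Theta$ are Borel unless otherwise stated. A {\em question} is a partition $(\Theta_0, \Theta_1)$ of $\Theta$; its true answer at $\theta \in \Theta_i$ is $h(\theta) = i$. A {\em problem} consists of a question, a Polish sample space $\XX$, and a Borel map $\theta \mapsto \PP_\theta$ into the probability measures on $\XX$, such that the hypotheses
\[
H_i = \{\PP_\theta : \theta \in \Theta_i\}, \qquad i = 0, 1,
\]
are disjoint. So the answer is identifiable, though the state need not be. A problem is {\em dominated} iff it comes with jointly Borel densities $p_\theta(x)$ relative to a $\sigma$-finite measure. It is {\em discrete} iff $\XX$ is countable, in which case we use counting measure.

As in Lin (2026), the data are IID, a {\em test} $\phii$ is a sequence of Borel maps $\phii_n : \XX^n \to \{0, 1, \texttt{?}\}$, and $\phii$ is {\em consistent} at $\theta$ iff $\PP_\theta^{\,n}\{\phii_n = h(\theta)\} \to 1$. The remaining states form its {\em failure set}, which is Borel. A test is {\em finite-precision} iff all the sets $\{\phii_n = 0\}$ and $\{\phii_n = 1\}$ are open. It is {\em densely consistent in each hypothesis} iff it is consistent on a weakly dense subset of each $H_i$.

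Here are the central notions.
\begin{itemize}
\item A {\em standard} is a nonempty family $\II$ of Borel subsets of $\Theta$, closed under Borel subsets and countable unions, with $\Theta \notin \II$. Its members are {\em negligible}, and ``almost all'' refers to $\II$. The smaller the family, the {\em higher} the standard.
\item A test {\em achieves} $\II$ in a problem iff its failure set is negligible.
\item $\II$ is {\em always achievable} iff, in every problem, some test achieves it.
\end{itemize}
Pointwise consistency is the standard $\{\varnothing\}$. When $\Theta$ is Polish the meager sets form a standard, which is Lin's comeager consistency whenever $\theta \mapsto \PP_\theta$ is a homeomorphism onto $H_0 \cup H_1$. The null sets of a {\em prior}, i.e., a probability measure on $\Theta$, form a standard called its {\em null ideal}.

A {\em likelihood rule} for a question is a sequence of maps $v_n$ from the nonnegative functions on $\Theta$ to $\{0, 1, \texttt{?}\}$ such that $v_n(tL) = v_n(L)$ for all constants $t > 0$. In a dominated problem it yields
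\[
\phii_n(x_1, \ldots, x_n) = v_n\bigl(\theta \mapsto p_\theta(x_1) \cdots p_\theta(x_n)\bigr).
\]
The rule achieves $\II$ in that problem iff these maps form a test that does. The $v_n$ themselves need not be measurable in any sense. They may also depend on $n$, which is more than the likelihood principle allows.

A {\em continuous submeasure} is a function $\nu$ from the Borel sets to $[0, \infty)$ that is monotone, satisfies $\nu(A \cup B) \le \nu(A) + \nu(B)$, and has $\nu(B_n) \to 0$ whenever $B_n \downarrow \varnothing$. As with measures, it follows that $\nu$ is continuous along monotone sequences and countably subadditive, so the first Borel--Cantelli lemma holds. Also $\nu(B_n) \to 0$ for every disjoint sequence, so every disjoint family of non-null sets is countable.

Finally, call a standard {\em degenerate} iff there is no infinite disjoint family of non-negligible sets. The Borel sets modulo $\II$ then form a finite algebra. By using countably many sets that separate points, we see that each of its atoms is a single state modulo $\II$. So a degenerate standard is the null ideal of a prior with finite support.

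\section{The Main Result: Likelihood Rules Need a Prior}

\begin{theorem}
For any standard $\II$, the following conditions are equivalent:
\begin{enumerate}
\item For every question, some likelihood rule achieves $\II$ in all discrete problems with that question.
\item For every question, some likelihood rule achieves $\II$ in all dominated problems with that question.
\item $\II$ is the null ideal of a prior.
\end{enumerate}
If every single state is negligible, then condition 3 follows already when condition 1 holds for one question in which neither $\Theta_0$ nor $\Theta_1$ is negligible.
\end{theorem}

\begin{remark*}
One need not begin with a standard. Choose any likelihood rules, one for each question, and collect the sets that are covered by countably many of their failure sets in discrete problems. There are just two possibilities. Either there are countably many problems such that, {\em in every state}, the rules are inconsistent in at least one of them; or the collection is exactly the null ideal of a prior. The theorem concerns where the rules fail. It does not say that their verdicts agree with those of a posterior.
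\end{remark*}

\begin{example*}
Fix thresholds $t_n > 0$, and let the rule for each question answer $1$ if $\sup_{\Theta_1} L > t_n \sup_{\Theta_0} L$ and $0$ otherwise. The collection just described is then invariant under Borel bijections of $\Theta$. If $\Theta$ is uncountable, no prior has an invariant null ideal: one can swap an atom with a null point or, if there are no atoms, an uncountable null set with its complement. So the first possibility obtains, whatever the thresholds.
\end{example*}

The proof has four parts. We convert consistency into a constraint on nested families of sets, derive from it a winning strategy in a game, turn the strategy into a submeasure, and show that the submeasure can be replaced by a measure.

Fix a question and a likelihood rule $v$ that achieves $\II$ in all discrete problems with that question. Call a non-negligible set $C$ {\em adverse to} $i$ iff, for every negligible $N$ and every $n_0$, there are a negligible $N' \supseteq N$ and an $n \ge n_0$ such that
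\[
v_n(\one_{C \setminus N'}) \neq i .
\]
Every non-negligible set is adverse to $0$ or to $1$. For if it is not adverse to $0$, the displayed value is $0$ for all sufficiently large $N'$ and $n$.

\begin{lemma}[The Nesting Lemma]
Let $\cT_1, \cT_2, \ldots$ be countable families, each consisting of pairwise disjoint sets adverse to $i$, such that every member of $\cT_{k+1}$ is contained in a member of $\cT_k$. Put $T = \bigcap_k \bigcup \cT_k$. If $T \cap \Theta_{1-i}$ is negligible, then so is $T$.
\end{lemma}

\begin{proof}
Regard the members of the $\cT_k$ as the nodes of a forest, counting members of different families as different nodes even if they are equal as sets. Working down from $\cT_1$, use adversity to choose for each node $C$ a set $C' \subseteq C$ and a sample size $n(C)$ such that:
\begin{itemize}
\item $C \setminus C'$ is negligible, $C'$ misses $T \cap \Theta_{1-i}$, and $v_{n(C)}(\one_{C'}) \neq i$;
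\item $\ell(C) := \lceil \log_2 n(C) \rceil \ge 2$;
\item if $D$ is the parent of $C$, then $C' \subseteq D'$ and $\ell(C) > \ell(D)$.
\end{itemize}
The nodes $C$ with $\theta \in C'$ form a possibly empty path starting in $\cT_1$. This path is finite if $\theta \in \Theta_{1-i}$. Let the label $\lambda_\ell(\theta)$ be the first node $C$ on the path with $\ell(C) \ge \ell$; if there is none, let the label be the true answer $h(\theta)$.

Now define a discrete problem. An observation is a pair $(K, \lambda_K(\theta))$, where $K = \ell$ with probability $2^{-\ell}$ for $\ell \ge 1$. The label $1-i$ has positive probability exactly in the states of $\Theta_{1-i}$, so the two hypotheses are disjoint.

Let $\theta \in C'$, and put $n = n(C)$ and $\ell = \ell(C)$. All states in $C'$ have the same labels $\lambda_1, \ldots, \lambda_\ell$, and they are exactly the states with $\lambda_\ell = C$. So, if the largest value of $K$ among $n$ observations is $\ell$, the likelihood function is proportional to $\one_{C'}$ and the rule does not answer $i$. Since $2^{\ell-1} < n \le 2^\ell$, this event has probability
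\[
(1 - 2^{-\ell})^n - (1 - 2^{1-\ell})^n \;\ge\; n 2^{-\ell} (1 - 2^{1-\ell})^{n-1} \;\ge\; \tfrac{1}{32}.
\]
Every $\theta \in T \cap \Theta_i$ outside the negligible set $\bigcup_C (C \setminus C')$ has an infinite path, along which $n(C) \to \infty$. Such a state lies in the failure set, which is negligible by assumption.
\end{proof}

Next consider the {\em bounding game}. In round $k = 1, 2, \ldots$, Nature plays a function $f_k : \Theta \to \NN$ and the Statistician replies with a number $m_k$. She wins iff
\begin{equation}\label{eq:bound}
\text{for almost all } \theta, \quad f_k(\theta) \le m_k \text{ for all sufficiently large } k .
\end{equation}
Call $\II$ {\em bounded} iff every sequence $(f_k)$ admits some $(m_k)$ satisfying \eqref{eq:bound}. A winning strategy gives more, since it chooses $m_k$ from $f_1, \ldots, f_k$ alone.

\begin{lemma}
If each of $\Theta_0$ and $\Theta_1$ contains infinitely many disjoint non-negligible sets, then the Statistician has a winning strategy in the bounding game.
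\end{lemma}

\begin{proof}
We find a strategy that secures \eqref{eq:bound} on $\Theta_0$. By symmetry there is one for $\Theta_1$, and the maximum of the two wins.

Choose disjoint non-negligible sets $B_s \subseteq \Theta_1$, indexed by the finite sequences $s$ of natural numbers. For $s$ of length $k-1$ and $m \in \NN$, let $C_{s,m}$ be the union of $B_s$, of all $B_t$ such that $t$ properly extends $s$ and $t_k > m$, and of
\[
\{\theta \in \Theta_0 : (f_1(\theta), \ldots, f_{k-1}(\theta)) = s, \ f_k(\theta) > m\}.
\]
As $m$ increases, $C_{s,m}$ decreases to $B_s$. These sets cannot all be adverse to $1$, or else Lemma 1, with one set in each family, would make $B_s$ negligible. Let $M(s)$ be the least $m$ for which $C_{s,m}$ is adverse to $0$, and put $C_s = C_{s,M(s)}$. Note that $M(s)$ depends only on $f_1, \ldots, f_k$.

If $t$ properly extends $s$, then $C_t \subseteq C_s$ when $t_k > M(s)$, and $C_t \cap C_s = \varnothing$ otherwise. If neither of $s, t$ extends the other, the two sets are disjoint. Let $\cT_j$ consist of those $C_t$ that are contained in $C_s$ for exactly $j-1$ proper initial segments $s$ of $t$. These families satisfy the assumptions of Lemma 1 with $i = 0$, and $T$ is the set of states lying in infinitely many $C_s$. No state of $\Theta_1$ does so. Hence $T$ is negligible: for almost all $\theta \in \Theta_0$,
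\begin{equation}\label{eq:M}
f_k(\theta) \le M\bigl(f_1(\theta), \ldots, f_{k-1}(\theta)\bigr) \quad \text{for all sufficiently large } k .
\end{equation}

It remains to remove $\theta$ from the bound. For each $r \in \NN$, define recursively
\[
g^r_k = \max\bigl(\{r\} \cup \{M(s) : s \in \NN^{k-1}, \ s_j \le g^r_j \text{ for all } j < k\}\bigr),
\]
and play $m_k = \max_{r \le k} g^r_k$. Suppose $\theta$ satisfies \eqref{eq:M}, and take $r$ at least as large as $f_k(\theta)$ for each of the finitely many exceptional $k$. By induction, $f_k(\theta) \le g^r_k$ for all $k$. So $f_k(\theta) \le m_k$ for $k \ge r$.
\end{proof}

Boundedness will be used through the following {\em diagonal principle}. Suppose that, for each $k$, nonnegative functions $u_{k,n}$ tend to $0$ almost everywhere as $n \to \infty$. Then there are $m_k$ such that $u_{k,n_k} \to 0$ almost everywhere whenever $n_k \ge m_k$ for all $k$. To see this, let $f_k(\theta)$ be the least index from which on $u_{k,n}(\theta) \le 1/k$, or $0$ if there is none, and apply \eqref{eq:bound}.

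For later use, I state the next lemma for a restricted game. Fix a countable algebra $\cA$ that generates the Borel sets, and let $\cD$ be the space of sequences $d = (A_1, A_2, \ldots)$ in $\cA$. Let $f_d(\theta)$ be the largest $j$ with $\theta \in A_j$, or $0$ if there is no largest such $j$. In the {\em restricted game}, Nature's moves are elements $d$ of $\cD$, standing for the functions $f_d$.

\begin{lemma}
Let $\II$ be any bounded standard for which the Statistician has a winning strategy in the restricted game. Then $\II$ is the null ideal of a continuous submeasure.
\end{lemma}

This is a variant of a theorem of Fremlin on the weak distributivity game in complete Boolean algebras with the countable chain condition (see Balcar \& Jech 2006). We have not assumed that condition, so I give a proof. Step 1 adapts an argument of Gruenhage (1976), and Step 2 is the usual metrization argument.

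\begin{proof}
Say that a sequence of sets {\em vanishes} iff almost every state lies in only finitely many of its terms.

\smallskip
\noindent\textit{Step 1: countably many grades of smallness.} Let $\sigma$ be the winning strategy. For a finite sequence $p$ of Nature's moves, let $\cU_p$ consist of the $A \in \cA$ such that, for some $d \in \cD$, almost all of $A$ lies in $\{f_d > \sigma(p, d)\}$. Fix one such $d = d(p, A)$ for each $A \in \cU_p$. Every vanishing sequence $d = (A_j)$ in $\cA$ lies eventually in $\cU_p$, because $f_d \ge j$ almost everywhere on $A_j$.

Only countably many positions can be reached from the empty one by steps of the form $p \mapsto (p, d(p, A))$. List them, and let $\cV_k$ be the intersection of the families $\cU_p$ for the first $k$ of them. The $\cV_k$ are decreasing, contain $\varnothing$, and are closed under subsets in $\cA$. Moreover:
\begin{itemize}
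\item[(a)] every vanishing sequence in $\cA$ lies eventually in each $\cV_k$;
\item[(b)] every sequence $(A_n)$ that lies eventually in each $\cV_k$ has a vanishing subsequence.
\end{itemize}
For (b), start at the empty position. At position $p$, take a term $A_n \in \cU_p$ later than those already taken, and let Nature play $d(p, A_n)$. Since $\sigma$ wins this play, the terms taken vanish.

\smallskip
\noindent\textit{Step 2: a submeasure on $\cA$.} For each $k$ there is an $l$ such that the union of any three members of $\cV_l$ lies in $\cV_k$. Otherwise we could choose an offending triple for each $l$, apply (b) three times to make the unions vanish along a subsequence, and contradict (a). After thinning out the sequence $(\cV_k)$, we may assume that $l = k+1$ works. Put $\cV_0 = \cA$ and $w(A) = \inf\{2^{-k} : A \in \cV_k\}$. Then $w$ is monotone and
\[
w(A \cup B \cup C) \le 2 \max\{w(A), w(B), w(C)\}.
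\]
It follows by induction on $r$ that $w(A_1 \cup \cdots \cup A_r) \le 2s$, where $s = \sum_j w(A_j)$. Indeed, split the list into an initial block, a single term, and a final block, with each block of total weight at most $s/2$; each of the three unions then has $w \le s$.

Let $\nu_0(A)$ be the infimum of $\sum_j w(A_j)$ over the finite covers of $A$ from $\cA$. Then $\nu_0$ is monotone and subadditive, and $w/2 \le \nu_0 \le w$. So $\nu_0$ tends to $0$ along vanishing sequences, and every sequence along which $\nu_0$ tends to $0$ has a vanishing subsequence.

\smallskip
\noindent\textit{Step 3: extension to Borel sets.} Say that a sequence $(A_n)$ in $\cA$ {\em approximates} $B$ iff $(A_n \triangle B)$ vanishes. The sets that can be approximated form an algebra containing $\cA$, closed under increasing unions by the diagonal principle. So they include all Borel sets. If $(A_n)$ and $(A'_n)$ both approximate $B$, and $n_j, n'_j \to \infty$, then $(A_{n_j} \triangle A'_{n'_j})$ vanishes. Hence $\nu(B) := \lim_n \nu_0(A_n)$ exists and does not depend on the approximating sequence. Taking intersections and unions of approximating sequences shows that $\nu$ is monotone and subadditive.

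If $B$ is negligible, it is approximated by empty sets, so $\nu(B) = 0$. If $\nu(B) = 0$, it is approximated by a vanishing sequence, so it is negligible. Finally, let $B_k \downarrow \varnothing$. The diagonal principle gives $A_k \in \cA$ such that $(A_k \triangle B_k)$ vanishes and $|\nu_0(A_k) - \nu(B_k)| < 1/k$. Then $(A_k)$ vanishes, and so $\nu(B_k) \to 0$.
\end{proof}

We now come to additivity. A submeasure $\nu$ is {\em uniformly exhaustive} on a set $B$ iff, for every $\eps > 0$, there is an $r$ such that $B$ does not contain $r$ disjoint sets each with $\nu \ge \eps$. Kalton and Roberts (1983) proved that there is then a finite, finitely additive measure $\mu$ on the Borel subsets of $B$ such that $\mu(B_n) \to 0$ iff $\nu(B_n) \to 0$. The two have the same null sets, and $\mu$ is countably additive when $\nu$ is continuous.

We also need an elementary fact. If a continuous submeasure $\nu$ is zero on each point of $A$, then, for every $\delta > 0$, the set $A$ has a finite partition into sets with $\nu < \delta$. For embed $\Theta$ in the Cantor space. By continuity, every point has a clopen neighborhood $O$ with $\nu(A \cap O) < \delta$, and finitely many of these cover the space.

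Return to the fixed question and rule. Write $C^i$ for $C \cap \Theta_i$, and call $C$ {\em mixed} iff neither $C^0$ nor $C^1$ is negligible.

\begin{lemma}[The Additivity Lemma]
Suppose that $\II$ is the null ideal of a continuous submeasure $\nu$, and let $R$ be a mixed set each of whose points is negligible. Then $\nu$ is uniformly exhaustive on some non-negligible subset of $R^1$.
\end{lemma}

\begin{proof}
Call $U$ an {\em $i$-union} iff it is the union of a finite, possibly empty, disjoint family of sets adverse to $i$. Define
\[
e_i(C) = \lim_{\delta \downarrow 0} \ \sup\bigl\{\nu(U^i) : U \subseteq C \text{ is an $i$-union}, \ \nu(U^{1-i}) < \delta\bigr\}.
\]
This measures how much of $C^i$ can be led into error by an arbitrarily small part of $C^{1-i}$. It is monotone in $C$.

\smallskip
\noindent\textit{Step 1: every mixed set $C$ has a mixed subset on which $e_0 = 0$.} Suppose not. Let $D \subseteq C$ be mixed, and let $0 < \delta < \nu(D^1)$. Starting from $D_1 = D$, choose $0$-unions $U_m \subseteq D_m$ with
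\[
\nu(U_m^1) < 2^{-m}\delta, \qquad \nu(U_m^0) \ge e_0(D_m)/2,
\]
and put $D_{m+1} = D_m \setminus U_m$ and $D_\infty = \bigcap_m D_m$. The $U_m$ are disjoint, so
\[
e_0(D_\infty) \le e_0(D_m) \le 2\nu(U_m^0) \to 0 .
\]
By our supposition, $D_\infty$ is not mixed. But $\nu(D_\infty^1) \ge \nu(D^1) - \delta > 0$, so $D_\infty^0$ is negligible.

We have thus covered almost all of $D^0$ by countably many disjoint sets $E \subseteq D$, adverse to $0$, whose union $U$ has $\nu(U^1) \le \delta$. Discard those with $E^0$ negligible. The rest are mixed, by Lemma 1 applied with $\cT_k = \{E\}$ for all $k$. So the construction can be repeated inside each of them.

Let $\cT_1$ be such a cover for $C$. Obtain $\cT_{k+1}$ by applying the construction inside the $j$th member of $\cT_k$ with $\delta \le 2^{-k-j}$, for each $j \ge 1$. The resulting set $T$ contains almost all of $C^0$, while $\nu(T^1) = 0$. This contradicts Lemma 1.

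\smallskip
\noindent\textit{Step 2: counting disjoint sets.} By Step 1, its mirror image, and monotonicity, there is a mixed $C \subseteq R$ with $e_0(C) = e_1(C) = 0$. Choose $\delta > 0$ such that
\begin{equation}\label{eq:delta}
\nu(U^0) < \nu(C^0) \quad \text{for every $0$-union } U \subseteq C \text{ with } \nu(U^1) < \delta .
\end{equation}
By the elementary fact above, there is a $B \subseteq C^1$ with $0 < \nu(B) < \delta$. We show that $\nu$ is uniformly exhaustive on $B$.

Let $\eps > 0$. Since $e_1(C) = 0$, there is a $\delta' > 0$ such that no set $E \subseteq C$ with $\nu(E^0) < \delta'$ and $\nu(E^1) \ge \eps$ is adverse to $1$. Partition $C^0$ into sets $A_1, \ldots, A_r$ with $\nu(A_j) < \delta'$. Suppose that $B$ contained disjoint sets $B_1, \ldots, B_r$ with $\nu(B_j) \ge \eps$. None of the sets $A_j \cup B_j$ would be adverse to $1$, so all would be adverse to $0$. Their union $U$ would be a $0$-union with $U^0 = C^0$ and $U^1 \subseteq B$, contrary to \eqref{eq:delta}.
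\end{proof}

\begin{proof}[Proof of Theorem 1]
$2 \To 1$ is immediate.

$1 \To 3$: We may assume that $\II$ is not degenerate. Then some question satisfies the assumption of Lemma 2. By Lemmas 2 and 3, $\II$ is the null ideal of a continuous submeasure $\nu$.

Call a non-negligible set $B$ {\em good} iff its negligible subsets are exactly the null sets of some probability measure on $B$. Every non-negligible set $A$ has a good subset. If $A$ contains a non-negligible point, take that point. Otherwise, split $A$ into two non-negligible parts, and consider the question in which $\Theta_1$ is one of them. Lemma 4 with $R = A$, followed by the Kalton--Roberts theorem, gives a good subset. Now take a maximal disjoint family of good sets. It is countable and covers almost all of $\Theta$. Any mixture of the corresponding probability measures with positive weights is a prior with null ideal $\II$.

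For the last assertion of the theorem, suppose that all points are negligible. Then every non-negligible set contains infinitely many disjoint ones, since the restriction of $\II$ to it cannot be degenerate. So Lemma 2 applies to the given question. If $A$ is not negligible, then by symmetry we may assume that $A^1$ is not, and apply Lemma 4 to $R = \Theta_0 \cup A^1$. The rest is as before.

$3 \To 2$: This is Doob's argument. In any problem, $H_0$ and $H_1$ are disjoint analytic sets, so some Borel set of measures contains $H_1$ and misses $H_0$. Let $E$ be the Borel set of infinite data sequences whose empirical measures converge weakly to a member of that set. Since the empirical measures converge to $\PP_\theta$ almost surely,
\begin{equation}\label{eq:E}
\PP_\theta^{\,\infty}(E) = h(\theta) \quad \text{for every } \theta .
\end{equation}
Given the prior $\mu$, let $v_n(L) = 1$ if $\int_{\Theta_1} L \, d\mu > \int_{\Theta_0} L \, d\mu$, and $v_n(L) = 0$ otherwise. In a dominated problem, this rule answers $1$ when the posterior probability of $\Theta_1$ exceeds $1/2$. By \eqref{eq:E} and the martingale convergence theorem, that probability tends to $h(\theta)$ almost surely under the joint law of state and data. By Fubini's theorem, the failure set is $\mu$-null.
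\end{proof}

\section{Arbitrary Tests: A Characterization Theorem}

Now let the test depend on the problem in any way. Call a problem a {\em conditional independence problem} iff each $\PP_\theta$ is the law of a triple $(X, Y, Z)$ in $[0,1]^3$ with a Lebesgue density bounded by $4$, and $\Theta_0$ is the set of states in which $X$ and $Y$ are independent given $Z$.

Call $\II$ {\em definable} iff, for every standard Borel space $\Lambda$ and Borel set $B \subseteq \Lambda \times \Theta$, the set of $\lambda$ whose section $B_\lambda$ is negligible is analytic or coanalytic. The meager sets of a Polish topology are definable, as are the countable sets, the null sets of a prior, and the common null sets of an analytic family of priors (Kechris 1995, Sections 16, 17, and 29). So is the null ideal of a continuous submeasure. Indeed, $\lambda \mapsto \nu(B_\lambda)$ is Borel when $B$ is a finite union of rectangles, and hence for all Borel $B$ by the monotone class theorem.

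\begin{theorem}
For any standard $\II$, the following conditions are equivalent:
\begin{enumerate}
\item $\II$ is bounded.
\item In every problem, $\II$ is achieved by a finite-precision test that is also densely consistent in each hypothesis.
\item $\II$ is always achievable.
\item In every conditional independence problem, some test achieves $\II$.
\end{enumerate}
If $\II$ is definable, they are also equivalent to:
\begin{enumerate}
\item[5.] $\II$ is the null ideal of a continuous submeasure.
\end{enumerate}
\end{theorem}

So Lin's leading example is as hard as any: a standard that can be met for conditional independence, however the states are mapped to distributions, can be met in all problems. And when it can, finite precision and dense consistency cost nothing extra. Taking $\II = \{\varnothing\}$ on $\Theta = \NN^\NN$ recovers the nonexistence of a pointwise consistent test of conditional independence for bounded densities (Sutherland 2026).

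We need three lemmas. Given $\XX$, fix a countable base of $\XX^\NN$ whose members each depend on finitely many coordinates. Take it to be closed under finite unions and intersections and to contain $\varnothing$ and $\XX^\NN$. An {\em elementary test} $\psi$ is a pair $(U_0, U_1)$ of disjoint basic sets; it answers $i$ on $U_i$ and $\texttt{?}$ elsewhere. There are countably many. A sequence $(\psi_k)$ of elementary tests determines a finite-precision test: at sample size $n$, use $\psi_k$ for the largest $k \le n$ such that $\psi_k$ depends only on the first $n$ observations, and answer $\texttt{?}$ if there is none. The index used tends to infinity.

\begin{lemma}
If $\II$ is bounded, then in every problem there are elementary tests $\psi_k$ with $\PP_\theta^{\,\infty}\{\psi_k \neq h(\theta)\} \to 0$ for almost all $\theta$.
\end{lemma}

\begin{proof}
Define the error of $(U_0, U_1)$ for a Borel set $E \subseteq \XX^\NN$ to be the function
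\[
\theta \mapsto \PP_\theta^{\,\infty}(E \setminus U_1) + \PP_\theta^{\,\infty}(E^c \setminus U_0).
\]
Call $E$ {\em approximable} iff this tends to $0$ almost everywhere along some sequence of elementary tests. Approximable sets are closed under complements, by swapping $U_0$ and $U_1$. They are closed under finite unions, by passing to $(U_0 \cap U'_0, U_1 \cup U'_1)$. If $E_k \uparrow E$, the error for $E$ exceeds that for $E_k$ by at most $\PP_\theta^{\,\infty}(E \setminus E_k)$, so the diagonal principle gives closure under increasing unions.

If $E$ is open, choose basic sets $U_k \uparrow E$ whose closures lie in $E$, and basic sets $V_{k,n}$ increasing in $n$ to the complement of the closure of $U_k$. Then $\PP_\theta^{\,\infty}(E^c \setminus V_{k,n}) \to 0$ as $n \to \infty$. By the diagonal principle, a sequence $(V_{k,n_k}, U_k)$ shows that $E$ is approximable. So every Borel set is approximable, including the set $E$ in \eqref{eq:E}.
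\end{proof}

The next lemma is a compactness version of Lin's vacillation argument. Bounded densities take the place of finite precision.

\begin{lemma}
If $\II$ is achieved in every conditional independence problem, then it is bounded.
\end{lemma}

\begin{proof}
\textit{Step 1: a family of distributions.} Let $Z$ be uniform on $[0,1]$, and let $r_1, r_2, \ldots \in \{-1, 0, 1\}$ be its ternary digits minus $1$. Given a binary sequence $\xi$, let $S$ be the first nonzero $r_j$ with $\xi_j = 1$; if there is none, let $S$ be an independent fair sign. Given $(Z, S)$, let $X$ and $Y$ be independent, and uniform on $[0, 1/2]$ if $S = -1$ and on $[1/2, 1]$ if $S = 1$. The law $\QQ_\xi$ of $(X, Y, Z)$ has density at most $4$.

If $\xi$ has infinitely many ones, then $S$ is almost surely a function of $Z$, and conditional independence holds. If $\xi$ has finitely many ones, then with positive probability $Z$ leaves $S$ fair, and conditional independence fails.

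The law of $(X, Y, r_1, \ldots, r_m)$ depends only on $\xi_1, \ldots, \xi_m$. For, given $r_1, \ldots, r_m$, either these digits have determined $S$, or $S$ is fair by symmetry. Now any Borel set $E \subseteq [0,1]^{3n}$ can be approximated in Lebesgue measure by sets that involve only finitely many digits of each $Z$-coordinate, and $\QQ_\xi^{\,n}$ has density at most $4^n$. So $\xi \mapsto \QQ_\xi^{\,n}(E)$ is a uniform limit of locally constant functions, and is continuous.

\smallskip
\noindent\textit{Step 2: the bound.} Let $(f_k)$ be given. A degenerate standard is plainly bounded. Otherwise, choose a question in which each $\Theta_i$ is partitioned into a countably infinite family of non-negligible pieces. We bound $(f_k)$ on $\Theta_0$; exchanging the two sets and taking the larger bound then finishes the proof.

Write $t_k(\xi)$ for the position of the $k$th one in $\xi$. For $\theta \in \Theta_0$, define $\xi(\theta)$ by $t_k(\xi(\theta)) = \sum_{j \le k} (f_j(\theta) + 1)$. On the $j$th piece of $\Theta_1$, let $\xi(\theta)$ be the $j$th sequence in a list of all those with finitely many ones. Then $\PP_\theta = \QQ_{\xi(\theta)}$ defines a conditional independence problem. Let $\phii$ achieve $\II$ in it, and put
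\[
F_k = \bigl\{\xi : \QQ_\xi^{\,n}\{\phii_n = 0\} \ge 1/2 \text{ for all } n \ge k\bigr\}.
\]
By Step 1, $F_k$ is compact. Since no piece of $\Theta_1$ is negligible, $\phii$ is consistent throughout $\Theta_1$, so every member of $F_k$ has infinitely many ones. Thus $t_k$ is continuous on $F_k$ and has a maximum $m_k$ there; put $m_k = 0$ if $F_k$ is empty. If $\phii$ is consistent at $\theta \in \Theta_0$, then for all large $k$ we have $\xi(\theta) \in F_k$, and so $f_k(\theta) \le t_k(\xi(\theta)) \le m_k$.
\end{proof}

It remains to pass from boundedness to a winning strategy. Give $\cA$ the discrete topology, so that $\cD$ is Polish. Let $\cW \subseteq \cD^\NN \times \NN^\NN$ be the set of plays $(\mathbf{d}, \mathbf{m})$ of the restricted game that the Statistician wins. If $\II$ is definable, then $\cW$ is analytic or coanalytic. The plan of obtaining a submeasure from definability is that of Farah and Zapletal (2004), who treat ideals with the countable chain condition.

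\begin{lemma}
Let $\II$ be bounded. The Statistician has a winning strategy in the restricted game in each of these cases:
\begin{itemize}
\item[$(a)$] $\cW$ contains an analytic set whose projection is all of $\cD^\NN$;
\item[$(b)$] $\cW$ is coanalytic.
\end{itemize}
\end{lemma}

\begin{proof}
We use Martin's theorem: an infinite two-player game with an arbitrary set of moves is determined if its payoff set is Borel in the product of the discrete topologies (Kechris 1995, Theorem 20.5).

{\em Case} $(a)$: Write the analytic set as the range of a continuous map $y \mapsto (\mathbf{e}(y), \mathbf{g}(y))$ on $\NN^\NN$. In an auxiliary game, the Statistician answers $d_k$ with three numbers $(m_k, i_k, y_k)$. She wins iff the $i_k$ are distinct and, for $y = (y_k)$ and all $k$,
\[
d_k = e_{i_k}(y), \qquad m_k = g_{i_k}(y).
\]
This payoff set is closed. When she wins, the pairs $(d_k, m_k)$ occur at distinct places in a member of $\cW$, so $(\mathbf{d}, \mathbf{m}) \in \cW$.

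Let $\tau$ be a strategy for Nature. List the countably many finite sequences of the Statistician's moves as $s_1, s_2, \ldots$, and choose $y$ with $e_i(y) = \tau(s_i)$ for all $i$. She defeats $\tau$ by playing $(g_i(y), i, y_k)$ in round $k$, where $s_i$ is the sequence of her earlier moves. So she has a winning strategy in the auxiliary game, and it yields one in the restricted game.

{\em Case} $(b)$: We may assume that the complement of $\cW$ is nonempty. Write it as the range of a continuous map $y \mapsto (\mathbf{e}(y), \mathbf{g}(y))$. In an auxiliary game, Nature plays a bit $b_k$ along with $d_k$. Nature wins iff there are infinitely many ones among the bits and, with $y$ the sequence of gaps between the ones, $\mathbf{d} = \mathbf{e}(y)$ and $m_k \le g_k(y)$ for all $k$. This payoff set is Borel. When Nature wins, $(\mathbf{d}, \mathbf{m}) \notin \cW$, because lowering the bounds cannot help the Statistician.

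Given a strategy for Nature, list the $s_i$ as before, and apply boundedness to the sequence of functions that Nature would play after $s_1, s_2, \ldots$. By playing the $i$th bound after $s_i$, the Statistician produces a play in $\cW$. So Nature has no winning strategy, and the Statistician has one, say $\sigma^*$. Define
\[
\sigma(d_1, \ldots, d_k) = \max_{b_1, \ldots, b_k} \sigma^*\bigl((d_1, b_1), \ldots, (d_k, b_k)\bigr).
\]
Suppose a play $(\mathbf{d}, \mathbf{m})$ following $\sigma$ lay outside $\cW$, and so equalled $(\mathbf{e}(y), \mathbf{g}(y))$ for some $y$. Let Nature play $\mathbf{d}$ and the bits coding $y$ against $\sigma^*$. The replies are at most $m_k = g_k(y)$, so Nature wins, which is impossible. Hence $\sigma$ is a winning strategy.
\end{proof}

\begin{proof}[Proof of Theorem 2]
$1 \To 2$: A countable intersection of bounded standards is bounded: given bounds $(m^j_k)_k$ for the $j$th standard, use $\max_{j \le k} m^j_k$. The standard that consists of all sets omitting a given state is bounded. Choose countably many states whose measures are dense in each hypothesis. The members of $\II$ that omit all these states form a bounded standard, and we apply Lemma 5 to it.

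$2 \To 3 \To 4$ is immediate, and $4 \To 1$ is Lemma 6.

$5 \To 1$: Choose $m_k$ with $\nu\{f_k > m_k\} < 2^{-k}$, and use the Borel--Cantelli lemma.

$1 \To 5$, for definable $\II$: By boundedness, the projection of $\cW$ is all of $\cD^\NN$. So one of the cases of Lemma 7 applies, and Lemma 3 gives the submeasure.
\end{proof}

\section{More on ``Always Achievable''}

Can the principle of striving for the highest achievable standard pick out one standard for use in all problems? It cannot; and neither Baire category nor, in infinite dimensions, translation invariance supplies a candidate. No definability is assumed here.

\begin{proposition}
Let $\Theta$ be uncountable.
\begin{enumerate}
\item If $\Theta$ is a Polish space without isolated points, every always achievable standard neglects some comeager set.
\item For every always achievable standard there is a strictly higher one, with the same negligible points, that is still always achievable.
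\item If $\Theta$ is an infinite-dimensional separable Banach space, no translation-invariant standard is always achievable. In particular, the standard given by the shy sets is not.
\item There is a definable, always achievable standard such that every prior is concentrated on a negligible set. Likelihood rules cannot achieve it in all discrete problems.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem 2, ``always achievable'' means bounded.

(1) Let $\rho$ be a complete metric and $(\theta_k)$ a dense sequence. Put $f_k(\theta) = \lceil 1/\rho(\theta, \theta_k) \rceil$ for $\theta \neq \theta_k$, and $f_k(\theta_k) = 0$. Take $(m_k)$ as in \eqref{eq:bound}. The states with $0 < \rho(\theta, \theta_k) < 1/(m_k + 1)$ for infinitely many $k$ form a negligible dense $G_\delta$ set.

(2) Identify $\Theta$ with the Cantor space. By (1), some uncountable set is negligible. Intersect the standard with the null ideal of an atomless prior on that set.

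(3) Let $f_k(\theta)$ be the index of the first term of a fixed dense sequence within distance $1/k$ of $\theta$. By \eqref{eq:bound}, almost all states lie in a countable union of totally bounded sets, and so in a $\sigma$-compact set $S$. The set $S - S$ is $\sigma$-compact, so it omits some $t$. Then $S + t$ is disjoint from $S$ and hence negligible, while $S$ is not.

(4) Talagrand (2008, Theorem 1.2, with the standard extension from clopen to Borel sets) constructed a nonzero continuous submeasure $\nu$ on the Cantor space with respect to which no nonzero finite measure is absolutely continuous. Take its null ideal. Given a prior $\mu$, choose a $\nu$-null set $N$ of largest $\mu$-measure. The restriction of $\mu$ to the complement of $N$ is absolutely continuous with respect to $\nu$, so $\mu(N) = 1$. The last claim follows from Theorem 1.
\end{proof}

Part 1 shows that the tolerance of comeager failure, often held against Bayesian standards, is shared by every standard that is always achievable. Part 4 shows that the likelihood principle makes a real difference between Theorems 1 and 2.

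\begin{remark*}
Under the continuum hypothesis, definability cannot be dropped from Theorem 2. There is then an uncountable, non-Borel set $S \subseteq [0,1]$ that meets every Lebesgue null set in a countable set. Let $\II$ consist of the Borel sets disjoint from $S$. A bound that works Lebesgue-almost everywhere fails at only countably many points of $S$, and can be enlarged to cover them. So $\II$ is bounded. But it has uncountably many non-negligible points, which the null ideal of a continuous submeasure cannot have.
\end{remark*}

\section{A Characterization of Methodologies}

Instead of asking that the standard be definable, we can ask that the tests be chosen in a regular way. Fix an uncountable Polish sample space $\XX$. A {\em methodology} $M$ assigns a test to each problem with that sample space. It is {\em measurable} iff, for every family of problems indexed by a standard Borel space in which $\PP_{\lambda, \theta}$ and $h_\lambda(\theta)$ are Borel in $(\lambda, \theta)$, the assigned tests $\phii^\lambda_n(x)$ are Borel in $(\lambda, x)$. Let $\II(M)$ consist of the Borel sets covered by countably many failure sets of $M$.

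\begin{theorem}
For every measurable methodology $M$, exactly one of the following holds:
\begin{enumerate}
\item There are countably many problems such that, in every state, $M$ is inconsistent in at least one of them.
\item $\II(M)$ is the null ideal of a nonzero continuous submeasure.
\end{enumerate}
Conversely, the null ideal of every nonzero continuous submeasure equals $\II(M)$ for some measurable methodology that uses only finite-precision tests.
\end{theorem}

\begin{proof}
Condition 1 says that $\Theta \in \II(M)$, which excludes condition 2. Suppose that it fails, so that $\II(M)$ is a standard. We may assume that it is not degenerate. Identify $\XX$ with $[0,1]^3$ by a Borel isomorphism. Since $M$ achieves $\II(M)$ in every conditional independence problem, Lemma 6 shows that $\II(M)$ is bounded.

For each $\mathbf{d} \in \cD^\NN$, carry out Step 2 of that lemma with $f_k = f_{d_k}$, keeping the question and its pieces fixed and using the tests assigned by $M$. The problems form a Borel family, so
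\[
\beta_n(\mathbf{d}, \xi) := \QQ_\xi^{\,n}\{\phii^{\mathbf{d}}_n = 0\}
\]
is Borel in $\mathbf{d}$ and continuous in $\xi$. Let $O$ be the clopen set of sequences with fewer than $k$ ones in the first $m$ places. The bound satisfies $m_k(\mathbf{d}) \le m$ iff $F_k$ misses $O$. By compactness, this holds iff, for some $n'$,
\[
\sup_{\xi \in O} \ \min_{k \le n \le n'} \beta_n(\mathbf{d}, \xi) < 1/2 .
\]
The supremum may be taken over a countable dense set, so $m_k$ is a Borel function of $\mathbf{d}$. The same holds with $\Theta_0$ and $\Theta_1$ exchanged. The graph of the larger of the two bounds is a Borel subset of $\cW$ that projects onto $\cD^\NN$. Lemmas 7$(a)$ and 3 now give condition 2.

For the converse, let $\nu$ be given. List the elementary tests, beginning with the one that always answers $0$. In each problem, let $\psi_k$ be the first on the list such that
\[
\nu\bigl\{\theta : \PP_\theta^{\,\infty}\{\psi_k \neq h(\theta)\} > 2^{-k}\bigr\} < 2^{-k} .
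\]
One exists, by Lemma 5 and the continuity of $\nu$. Let $M$ assign the test determined by $(\psi_k)$. This methodology is measurable, because the submeasure of the sections of a Borel set is a Borel function of the index. Its failure sets are $\nu$-null by the Borel--Cantelli lemma. Finally, let $N$ be $\nu$-null, and consider any problem with $\Theta_1 = N$. Every $\psi_k$ is then the test that always answers $0$, so the failure set is $N$. Hence $\II(M)$ is exactly the null ideal of $\nu$.
\end{proof}

\section*{References}

\begin{description}
\item Balcar, B., \& Jech, T. (2006) Weak Distributivity, a Problem of von Neumann and the Mystery of Measurability. {\em Bulletin of Symbolic Logic} 12(2): 241--266.

\item Belot, G. (2013) Bayesian Orgulity. {\em Philosophy of Science} 80(4): 483--503.

\item Birnbaum, A. (1962) On the Foundations of Statistical Inference. {\em Journal of the American Statistical Association} 57(298): 269--306.

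\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv preprint arXiv:2601.13946.

\item Breiman, L., Le Cam, L., \& Schwartz, L. (1964) Consistent Estimates and Zero-One Sets. {\em Annals of Mathematical Statistics} 35(1): 157--161.

\item Cover, T. M. (1973) On Determining the Irrationality of the Mean of a Random Variable. {\em Annals of Statistics} 1(5): 862--871.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. {\em Annals of Statistics} 22(1): 106--117.

\item Doob, J. L. (1949) Application of the Theory of Martingales. In {\em Le Calcul des Probabilit\'{e}s et ses Applications}, Colloques Internationaux du CNRS 13: 23--27.

\item Farah, I., \& Zapletal, J. (2004) Between Maharam's and von Neumann's Problems. {\em Mathematical Research Letters} 11: 673--684.

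\item Freedman, D. A. (1965) On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II. {\em Annals of Mathematical Statistics} 36(2): 454--456.

\item Genin, K., \& Kelly, K. T. (2017) The Topology of Statistical Verifiability. {\em Electronic Proceedings in Theoretical Computer Science} 251: 236--250.

\item Gruenhage, G. (1976) Infinite Games and Generalizations of First-Countable Spaces. {\em General Topology and Its Applications} 6(3): 339--352.

\item Hunt, B. R., Sauer, T., \& Yorke, J. A. (1992) Prevalence: A Translation-Invariant ``Almost Every'' on Infinite-Dimensional Spaces. {\em Bulletin of the American Mathematical Society} 27(2): 217--238.

\item Jech, T. (2008) Algebraic Characterizations of Measure Algebras. {\em Proceedings of the American Mathematical Society} 136(4): 1285--1294.

\item Kalton, N. J., \& Roberts, J. W. (1983) Uniformly Exhaustive Submeasures and Nearly Additive Set Functions. {\em Transactions of the American Mathematical Society} 278(2): 803--816.

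\item Kechris, A. S. (1995) {\em Classical Descriptive Set Theory}. New York: Springer.

\item Kleijn, B. J. K. (2021) Frequentist Validity of Bayesian Limits. {\em Annals of Statistics} 49(1): 182--202.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Lin, H., \& Zhang, J. (2020) On Learning Causal Structures from Non-Experimental Data without Any Faithfulness Assumption. {\em Proceedings of Machine Learning Research} 117: 554--582.

\item Maharam, D. (1947) An Algebraic Characterization of Measure Algebras. {\em Annals of Mathematics} 48(1): 154--167.

\item Ritov, Y., Bickel, P. J., Gamst, A. C., \& Kleijn, B. J. K. (2014) The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA? {\em Statistical Science} 29(4): 619--639.

\item Robins, J. M., \& Ritov, Y. (1997) Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models. {\em Statistics in Medicine} 16: 285--319.

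\item Sutherland, D. J. (2026) Conditional Independence Is Not (Quite) Pointwise Testable. arXiv preprint arXiv:2609.24221.

\item Talagrand, M. (2008) Maharam's Problem. {\em Annals of Mathematics} 168(3): 981--1009.
\end{description}

\end{document}
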